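# The Cheapest Cost Is the Worst: A Short Convergence Proof for One-Shot Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic classification asks for decision rules that stay accurate when users manipulate their features. Rosenfeld and Rosenfeld (2024) consider a learner who deploys once and knows only a set containing the users' cost function. Their main result is that a full-batch algorithm and a stochastic algorithm both minimize the worst-case regularized strategic hinge risk at the rate $\tilde{\mathcal O}(T^{-1/2})$. We give a short proof of both guarantees. The regularization that makes the risk convex in the classifier also makes it *monotone* in how far users can move, so the cheapest cost is always a worst case. This removes the need for a search over costs, Danskin's theorem, a saddle-point convergence theorem, and a bound on discretization error. It also shows that stochastic gradient descent on a single cost attains the rate without a logarithmic factor.

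## 1 Introduction

People who are evaluated by a classifier have reason to adapt to it. How far they adapt depends on what it costs them, which the learner rarely knows. With repeated deployments the learner can find out by experiment. With one deployment it must prepare for every plausible cost in advance.

Rosenfeld and Rosenfeld (2024), henceforth RR, model this task as a game between a learner who picks a linear classifier and an adversary who picks a cost. The payoff is a strategic hinge risk plus a dual norm penalty. Their main result (Theorems 5.2 and 5.3) is that the game can be solved at the rate $\tilde{\mathcal O}(T^{-1/2})$ with either full or stochastic gradients.

Much of their proof deals with the adversary, whose problem is not concave. In the full-batch setting they solve that problem by a sorted sweep, differentiate the maximum using Danskin's theorem, and compute a Rademacher complexity over all costs. In the stochastic setting they discretize the costs, invoke the saddle-point theorem of Nemirovski et al. (2009), and bound the discretization error.

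We observe that the adversary's problem has a closed-form solution. The cost enters the payoff only through the score gain $k$ that it allows. Raising $k$ lowers the hinge loss only on positive examples, and at rate at most one. The penalty grows at rate $\lambda$, and RR take $\lambda\ge\mathbb P(y=1)$ to obtain convexity. *The payoff is therefore non-decreasing in $k$.*

We use this to prove both theorems for RR's own algorithms, with explicit constants. No lemma of theirs is assumed. The full-batch proof cites one textbook bound for ordinary linear predictors, and the stochastic bound in expectation is proved from scratch. RR's lower bounds for misspecified costs are separate results, which we do not revisit.

### 1.1 Related work

**Strategic classification.** The model is due to Hardt et al. (2016), and the strategic hinge loss to Levanon and Rosenfeld (2022). The cost-dependent loss, the penalty, and the threshold on $\lambda$ are due to RR. Their convexity proof moves the penalty inside the loss of the positive class. Our observation rests on the same cancellation, applied to the cost rather than the classifier. Earlier, Dong et al. (2018) obtained convex objectives, when only negative users respond, by composing a monotone loss with a convex score. Alhanouti et al. (2026) use RR's loss in a two-stage model with decision-dependent costs. We know of no proof of RR's convergence theorems other than the original.

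**No-regret dynamics.** Our optimization steps are standard. We use the telescoping bound for projected gradient descent (Zinkevich, 2003) and the potential argument for exponential weights (Freund and Schapire, 1997), split into look-ahead and stability terms in the manner of Kalai and Vempala (2005). Soma et al. (2022) analyze group robust optimization through such dynamics, and also consider a weaker gap measured against one fixed opponent. Here, monotonicity makes one fixed opponent sufficient for the full worst-case guarantee.

## 2 Preliminaries

**Notation.** Examples $(x,y)$ have $y\in\{\pm1\}$, and $\tau:=\mathbb P(y=1)$. A classifier $\beta$ accepts $x$ when $\beta^\top x\ge0$. The bias is carried by a constant coordinate of $x$, which users cannot change and cost norms ignore. Hats on risks and on $\tau$ denote empirical versions, and $(a)_+:=\max\{a,0\}$.

**Costs and responses.** A cost has the form $c(x,x')=\phi(\|x'-x\|_\Sigma)$, where $\phi$ is non-decreasing, $\Sigma\succ0$, and $\|v\|_\Sigma:=\|\Sigma^{1/2}v\|$ for a monotonic norm $\|\cdot\|$ on $\mathbb R^d$. Accepted users stay put. A rejected user moves to an accepted point exactly when this costs less than the utility $u$. Let $u_*$ be the largest $r$ with $\phi(r)\le u$, and let $\|\cdot\|_{*,\Sigma}$ be the norm dual to $\|\cdot\|_\Sigma$. For a compact uncertainty set $\mathcal C$ of cost matrices, define the *shifts*

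$$\kappa_c(\beta):=u_*\|\beta\|_{*,\Sigma}=\max_{\|v\|_\Sigma\le u_*}\beta^\top v,\qquad \kappa(\beta):=\max_{c\in\mathcal C}\kappa_c(\beta).$$

Fix a maximizer $v_c(\beta)$ in the first expression.

RR's algorithms take $\mathcal C$ to be a *box*: the matrices $\operatorname{diag}(\sigma_i^2)$ with $\sigma_{i\ell}\le\sigma_i\le\sigma_{iu}$. Its *cheapest cost* is $\Sigma_{\min}:=\operatorname{diag}(\sigma_{i\ell}^2)$. Monotonicity of the norm gives $\|v\|_{\Sigma_{\min}}\le\|v\|_\Sigma$, so this one cost attains $\kappa(\beta)$ for every $\beta$.

**The objective.** For $\lambda\ge0$ and $k\in\mathbb R$, let

$$H(\beta,k):=\mathbb E\big(1-y(\beta^\top x+k)\big)_++\lambda k .$$

RR's regularized strategic hinge risk and its worst case are

$$R^c(\beta):=H(\beta,\kappa_c(\beta)),\qquad F(\beta):=\max_{c\in\mathcal C}R^c(\beta).$$

Their convergence theorems concern this regularized objective, with the penalty suppressed in the notation. It controls the error $R^c_{0-1}$ after strategic response:

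**Lemma 2.1.** *For all $\beta$ and $c\in\mathcal C$, there is $k\in[0,\kappa(\beta)]$ with $R^c_{0-1}(\beta)\le H(\beta,k)$.*

All lemmas are proved in Appendix A.

**Gradients and bounds.** The gradient of the regularized loss on one example is

$$g=-\alpha y(x+v)+\lambda v,\qquad v=v_c(\beta),\tag{1}$$

where $\alpha\in[0,1]$ is a subgradient of $(\cdot)_+$ at $1-y(\beta^\top x+\kappa_c(\beta))$. Write $\nabla R^c(\beta):=\mathbb E g$.

Classifiers lie in a compact convex set $\mathcal B\ni0$, and $\beta^*$ minimizes $F$ over $\mathcal B$. Gradient steps use a preconditioner $P\succ0$. RR take $P=\Sigma_{\min}$ in the full-batch setting (we extend it by $1$ on the bias) and $P=I$ in the stochastic setting. For all examples, $\beta\in\mathcal B$ and $c\in\mathcal C$, we assume

$$\|x\|_2\le X,\qquad \|\beta\|_2,\ \|\beta\|_{*,\Sigma},\ \|P^{-1/2}\beta^*\|_2\le B,\qquad \|P^{1/2}g\|_2\le L .$$

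These are the bounds that RR's proofs use. Appendix D compares the conventions in detail.

## 3 The Cheapest Cost Is the Worst

The two lemmas in this section hold for every distribution, and so also for empirical risks. The first solves the inner maximization.

**Lemma 3.1.** *The function $k\mapsto H(\beta,k)$ is convex and $(1+\lambda)$-Lipschitz. If $\lambda\ge\tau$, it is non-decreasing, and hence $F(\beta)=H(\beta,\kappa(\beta))$.*

The second says that linearizing the risk costs nothing more than a change of shift. It holds even when $R^c$ is not convex, as can happen on a minibatch.

**Lemma 3.2.** *For all $\beta,\beta'$ and $c\in\mathcal C$, the shift $k:=v_c(\beta)^\top\beta'$ satisfies $|k|\le\kappa(\beta')$ and*

$$R^c(\beta)\le H(\beta',k)+\nabla R^c(\beta)^\top(\beta-\beta').$$

When $\lambda\ge\tau$, Lemma 3.1 bounds the first term on the right by $F(\beta')$. Gradient descent controls the second.

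**Why a conservative guess suffices.** RR warn that underestimating costs can hurt accuracy, because positive users who move correct the classifier's mistakes. This is true of the 0-1 risk, but the penalty cancels that benefit in the surrogate. At $\lambda=\tau$, the penalty amounts to charging $k$ to each positive example, whose loss becomes $\max\{1-\beta^\top x,\,k\}$.

## 4 Converging to the Minimax-Optimal Classifier

Both algorithms take steps

$$\beta_1=0,\qquad \beta_{t+1}=\Pi(\beta_t-\eta Pg_t),\qquad \eta=\frac{B}{L\sqrt T},\tag{2}$$

where $g_t$ is a convex combination of gradients (1), and $\Pi$ projects onto $\mathcal B$ in the norm $\|P^{-1/2}\cdot\|_2$. The usual regret bound applies.

**Lemma 4.1.** *The iterates (2) satisfy $\frac1T\sum_{t=1}^Tg_t^\top(\beta_t-\beta^*)\le LB/\sqrt T$.*

### 4.1 The Full-Batch Setting

Given $n$ i.i.d. examples, RR's subgradient method picks a cost $c_t$ maximizing $\hat R^c(\beta_t)$ and uses $g_t=\nabla\hat R^{c_t}(\beta_t)$. It returns the iterate $\hat\beta$ attaining $\hat r:=\min_{t\le T}\hat R^{c_t}(\beta_t)$. We need only that $c_t$ is at least as bad as the cost with the largest shift:

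$$\hat R^{c_t}(\beta_t)\ge\hat H(\beta_t,\kappa(\beta_t)).\tag{3}$$

Any maximizer satisfies (3). On a box, so does the constant choice $\Sigma_{\min}$.

**Theorem 4.2** (RR, Theorem 5.2). *Let $\Delta:=B(X+u_*)\big(2+\sqrt{2\ln(4/\delta)}\big)/\sqrt n$. With probability at least $1-\delta$, for every $\lambda\ge\min\{\tau,\hat\tau\}$ and every run satisfying (3),*

$$\max_{c\in\mathcal C}R^c_{0-1}(\hat\beta)\ \le\ \hat r+\Delta\ \le\ \min_{\beta\in\mathcal B}\max_{c\in\mathcal C}R^c(\beta)+\frac{LB}{\sqrt T}+2\Delta .$$

The proof is in Appendix B. With exact maximizers, $\hat r=\max_c\hat R^c(\hat\beta)$, so we recover both the error certificate and the suboptimality bound of RR's Appendix E. The set $\mathcal C$ need not be a box, and $\lambda$ may be set from either the population or the sample.

### 4.2 The Minibatch Setting

RR's stochastic mirror descent-ascent keeps weights on costs $c_1,\dots,c_m$, spaced along the diagonal of the box and ending at $c_m=\Sigma_{\min}$. The initial weights $q_0$ are uniform. Round $t$ draws a fresh i.i.d. batch, with empirical risks $\hat R^c_t$, and applies (2) with

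$$q_t(j)\propto q_{t-1}(j)\exp\big(\eta_q\hat R_t^{c_j}(\beta_t)\big),\qquad g_t=\sum_jq_t(j)\,\nabla\hat R_t^{c_j}(\beta_t).$$

The output is $\hat\beta=\frac1T\sum_{t=1}^T\beta_{t+1}$.

**Theorem 4.3** (RR, Theorem 5.3). *Let $\lambda\ge\tau$, and let $c_1,\dots,c_m\in\mathcal C$ be any costs with $\kappa_{c_m}=\kappa$. Set $K:=(1+\lambda)u_*B$ and $\eta_q=K^{-1}\sqrt{2\ln m/T}$. For any batch size,*

$$\mathbb E\Big[\max_{c\in\mathcal C}R^c(\hat\beta)\Big]\le\min_{\beta\in\mathcal B}\max_{c\in\mathcal C}R^c(\beta)+\frac{2LB}{\sqrt T}+K\sqrt{\frac{2\ln m}{T}} .$$

*With probability at least $1-\delta$, the bound holds without the expectation after adding $(BX+K)\sqrt{8\ln(1/\delta)/T}$.*

The proof is in Appendix C. RR use $m=\Theta(TD/\ln T)$ costs, where $D=\max_i(\sigma_{i\ell}^{-2}-\sigma_{iu}^{-2})$, and treat $\lambda$ as a constant. Our error is then

$$\mathcal O\Big(\frac{LB}{\sqrt T}+Bu_*\sqrt{\frac{\ln TD}{T}}\Big),$$

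which is their bound with $u_*$ in place of $X+u_*$.

**One cost is enough.** There is no discretization error, because the grid contains an exact worst case. In particular, we may take $m=1$.

**Corollary 4.4.** *If $\mathcal C$ is a box and $\lambda\ge\tau$, averaged projected stochastic gradient descent on the cheapest cost has expected minimax suboptimality at most $2LB/\sqrt T$.*

## 5 Conclusion

At the strength that guarantees convexity, dual norm regularization also determines the adversary's best response. Both of RR's convergence guarantees then follow from elementary regret bounds. This concerns the regularized objective: neither their theorems nor ours assert convergence to the minimax 0-1 risk.

## A Proofs of the Lemmas

**Proof of Lemma 2.1.** Let $\rho:=\sup(\{0\}\cup\{r:\phi(r)<u\})\le u_*$ and $k:=\rho\|\beta\|_{*,\Sigma}$. A rejected point lies at $\|\cdot\|_\Sigma$-distance $-\beta^\top x/\|\beta\|_{*,\Sigma}\in(0,\infty]$ from acceptance. So a user ends up accepted if $\beta^\top x+k>0$ and rejected if $\beta^\top x+k<0$. An error therefore forces $y(\beta^\top x+k)\le0$, where the hinge is at least $1$. Finally, $\lambda k\ge0$. ∎

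**Proof of Lemma 3.1.** The hinge is convex in $k$, with slopes in $[-1,0]$ if $y=1$ and in $[0,1]$ if $y=-1$. Thus $H(\beta,\cdot)$ is convex with slopes in $[\lambda-\tau,\ \lambda+1-\tau]$. ∎

**Proof of Lemma 3.2.** Let $v=v_c(\beta)$. Since $\|{\pm v}\|_\Sigma\le u_*$, we have $|k|\le\kappa_c(\beta')\le\kappa(\beta')$. Since $v^\top\beta=\kappa_c(\beta)$, the regularized loss of one example at $\beta$ equals $\alpha+g^\top\beta$, in the notation of (1). Also,

$$\alpha+g^\top\beta'=\alpha\big(1-y(\beta'^\top x+k)\big)+\lambda k\le\big(1-y(\beta'^\top x+k)\big)_++\lambda k .$$

Add $g^\top(\beta-\beta')$ to both sides and take expectations. ∎

**Proof of Lemma 4.1.** Let $d_t:=\|P^{-1/2}(\beta_t-\beta^*)\|_2^2$. Projection does not increase the distance to $\beta^*$, so

$$d_{t+1}\le d_t-2\eta g_t^\top(\beta_t-\beta^*)+\eta^2L^2.$$

Summing and using $d_1\le B^2$ gives $\sum_tg_t^\top(\beta_t-\beta^*)\le B^2/(2\eta)+\eta L^2T/2=LB\sqrt T$. ∎

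## B Proof of Theorem 4.2

We use the standard bound for linear predictors (Shalev-Shwartz and Ben-David, 2014, Theorem 26.12):

> Suppose $\|z\|_2\le Z$ almost surely, and $\psi(\cdot,y)$ is 1-Lipschitz with $\psi(0,y)=0$. With probability at least $1-\delta$ over $n$ i.i.d. draws of $(z,y)$, every $w$ with $\|w\|_2\le W$ satisfies
> $$(\mathbb E-\hat{\mathbb E})\,\psi(w^\top z,y)\le WZ\big(2+\sqrt{2\ln(2/\delta)}\big)/\sqrt n .$$

A shift is one more linear coordinate. For $k=u_*r$ with $|r|\le B$, we have $\beta^\top x+k=w^\top z$, where $w=(\sqrt X\beta,\sqrt{u_*}\,r)$ and $z=(x/\sqrt X,\sqrt{u_*})$. This gives $WZ=B(X+u_*)$. Apply the bound to $\psi(a,y)=\pm\big((1-ya)_+-1\big)$, each with failure probability $\delta/2$. The penalty cancels in $H-\hat H$, so with probability at least $1-\delta$, for all $\lambda$,

$$|H-\hat H|\le\Delta\quad\text{on }\mathcal B\times[-u_*B,u_*B].$$

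By Lemma 3.1, at least one of $H$ and $\hat H$ is non-decreasing in $k$. Raising $k$ in that one gives, for $\beta\in\mathcal B$ and $|k|\le\kappa(\beta)$,

$$H(\beta,k)\le\hat H(\beta,\kappa(\beta))+\Delta,\qquad \hat H(\beta,k)\le H(\beta,\kappa(\beta))+\Delta\le F(\beta)+\Delta.\tag{4}$$

Lemma 2.1, the first part of (4), and (3) give $R^c_{0-1}(\hat\beta)\le\hat r+\Delta$ for every $c$. Lemma 3.2 for the sample and the second part of (4) give

$$\hat r\le\hat R^{c_t}(\beta_t)\le F(\beta^*)+\Delta+g_t^\top(\beta_t-\beta^*).$$

Average over $t$ and apply Lemma 4.1. ∎

## C Proof of Theorem 4.3

Let $\hat H_t$ be the version of $H$ for batch $t$. Put $\varepsilon:=K\sqrt{\ln m/(2T)}$, and define $f_t,h_t\in\mathbb R^m$ by

$$f_t(j):=\hat H_t\big(\beta_t,\kappa_{c_j}(\beta_t)\big),\qquad h_t(j):=\hat H_t\big(\beta^*,v_{c_j}(\beta_t)^\top\beta^*\big).$$

We prove three inequalities that hold on every run. If $m=1$ or $K=0$, the weights play no role and the first and third are trivial.

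**The weights compete with the cheapest cost.** Let $Z_t:=\sum_jq_{t-1}(j)e^{\eta_qf_t(j)}$. Then $\eta_qq_t^\top f_t-\ln Z_t=\mathrm{KL}(q_t\|q_{t-1})\ge0$. Moreover, $\prod_tZ_t=\frac1m\sum_je^{\eta_q\sum_tf_t(j)}$. Keeping only the term $j=m$ and taking logarithms gives

$$\sum_tf_t(m)\le\sum_tq_t^\top f_t+\frac{\ln m}{\eta_q}=\sum_tq_t^\top f_t+T\varepsilon.\tag{5}$$

**The classifier competes with $\beta^*$.** Lemma 3.2 for each batch and Lemma 4.1 give

$$\sum_tq_t^\top f_t\le\sum_tq_t^\top h_t+LB\sqrt T.\tag{6}$$

**The weights move slowly.** By the Lipschitz bound of Lemma 3.1, the entries of $f_t$ and $h_t$ lie in intervals of lengths $K$ and $2K$. Along the path $q^s\propto q_{t-1}e^{sf_t}$, the derivative of $(q^s)^\top h_t$ is $\operatorname{Cov}_{q^s}(f_t,h_t)$. By Cauchy–Schwarz this is at most $(K/2)K$. Integrating over $s\in[0,\eta_q]$ gives

$$q_t^\top h_t\le q_{t-1}^\top h_t+\eta_qK^2/2=q_{t-1}^\top h_t+\varepsilon.\tag{7}$$

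**Combining the bounds.** Let $Y_t:=f_t(m)-q_{t-1}^\top h_t$. By (5)–(7),

$$\frac1T\sum_tY_t\le\frac{LB}{\sqrt T}+2\varepsilon.\tag{8}$$

Both $\beta_t$ and $q_{t-1}$ are determined before batch $t$ is drawn. Given the past, Lemma 3.1 shows that $f_t(m)$ has mean $H(\beta_t,\kappa(\beta_t))=F(\beta_t)$, and that each $h_t(j)$ has mean at most $F(\beta^*)$. Hence

$$\mathbb E[Y_t\mid\text{past}]\ge F(\beta_t)-F(\beta^*).$$

Lemmas 3.1 and 3.2 with $c=c_m$ give $F(\beta)\le F(\beta')+\nabla R^{c_m}(\beta)^\top(\beta-\beta')$ for all $\beta,\beta'$. So $F$ is convex, and taking $\beta'=0$ shows $F(\beta_{T+1})\le F(\beta_1)+LB$. By Jensen's inequality,

$$F(\hat\beta)-F(\beta^*)\le\frac1T\sum_t\mathbb E[Y_t\mid\text{past}]+\frac{LB}{T}.\tag{9}$$

Taking expectations and using (8) proves the first claim.

For the second, every entry of $f_t$ and $h_t$ is within $BX+K$ of $1$, so $|Y_t|\le2(BX+K)$. By the Azuma–Hoeffding inequality, the average in (9) exceeds the average in (8) by more than $a$ with probability at most $\exp\big(-Ta^2/(8(BX+K)^2)\big)$. Set this equal to $\delta$. ∎

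## D Matching the Original Statements

These remarks relate our formulation to RR's. The proofs above do not use them.

**Constants.** Take a box, a $p$-norm, and $P=\Sigma_{\min}$. In (1) we have $v=u_*\Sigma^{-1/2}w$ with $\|w\|_p\le1$, so $\|P^{1/2}v\|_2\le u_*\|w\|_2$. We may therefore take

$$L=\sup_x\|P^{1/2}x\|_2+(1+\lambda)u_*\max\{1,d^{1/2-1/p}\}.$$

This is the value in RR's Appendix E, where the first term is bounded by $X$. It is dimension independent for $p\le2$. Their main text treats $B$ as a constant and omits it in front of $\sqrt{\ln(1/\delta)}$. Their explicit bound includes it, as does ours.

**Subroutines.** RR's MaxLossCost ends by comparing its best candidate with the largest shift, which ensures (3). By convexity in $k$, comparing the smallest and largest shifts already finds an exact maximizer. Their method also allows any subgradient of $\hat R^{c_t}$. For such a vector, the inequality of Lemma 3.2 holds by definition with $k=\kappa_c(\beta')$, so Appendix B is unchanged.

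**Projection.** RR's pseudocode has no projection, and their analysis takes the iterates to lie in $\mathcal B$. Whenever they do, $\Pi$ is inactive and (2) is their update. Convexity of $\mathcal B$ is then unnecessary.

**Initial distance.** The bound $\|P^{-1/2}\beta^*\|_2\le B$ is automatic for $P=I$. For $P=\Sigma_{\min}$, RR use it implicitly when they telescope their descent inequality, and their optimization bound fails without it. To see this, take the $\ell_1$ norm, $\mathcal C=\{I/d\}$, $u_*=0$, no bias, the sample $\{(e_i,+1)\}_{i\le d}$, and $\mathcal B=[-d^{-1/2},d^{-1/2}]^d$. All other bounds hold with $B=X=L=1$. For $T=d^2$, each step adds $d^{-3}$ to every coordinate. The optimization error is thus at least $d^{-1/2}-d^{-1}$, whereas $LB/\sqrt T=d^{-1}$.
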